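# The Moreau Chain Rule and Its Optimal Cost in Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roulet and Harchaoui gave a chain rule for the Moreau gradient of a convex function composed with a smooth map. For a program with $\tau$ layers and condition number $\kappa$, they evaluate it with $O(\tau\kappa\log^2(1/\varepsilon))$ layer calls, and acceleration lowers this to $O(\tau\sqrt\kappa\log(1/\varepsilon))$. We extend the rule to arbitrary Lipschitz outer functions, on a sharp range of stepsizes. We then determine its cost for smooth convex outer functions. If $\Lambda\ge1$ bounds the total deviation of the layers from the identity, then $O((\tau+\min\{\tau,\Lambda\sqrt\tau\}\sqrt\kappa)\log(1/\varepsilon))$ calls suffice, where $\kappa$ is computed from layerwise Lipschitz bounds. For discretized control systems and deep residual networks, this saves a factor of up to $\sqrt\tau$ over accelerated methods. When the second term dominates, we prove a matching high-accuracy lower bound for all randomized algorithms.

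## Introduction

We study objectives $h\circ f$ in which a cost $h$ is applied to the last state of a system with parameters $w=(w_1,\dots,w_\tau)$ and a fixed initial state $x_0$,
$$
f(w)=x_\tau,\qquad x_t=\phi_t(w_t,x_{t-1})\quad\text{for }t=1,\dots,\tau. \tag{1}
$$
The maps $\phi_t$ may be the layers of a network or the time steps of a control problem.

Roulet and Harchaoui (2020) proposed to differentiate such objectives in the sense of Moreau (1962). Their chain rule, Lemma 2.1 of that paper, assumes that $f$ and $h$ are Lipschitz and smooth, that $h$ is convex, and that $\gamma\ell_hL_f\le1/2$. It reads
$$
\nabla\operatorname{env}(\gamma h\circ f)(w)=\nabla\operatorname{env}(\lambda^{*\top}f)(w),\qquad
\lambda^*=\operatorname*{argmax}_\lambda\ \operatorname{env}(\lambda^\top f)(w)-(\gamma h)^*(\lambda). \tag{2}
$$
At the largest such stepsize, their Lemma B.1 computes $\lambda^*$ in $O(\kappa\log^2(1/\varepsilon))$ passes through (1), where $\kappa=\gamma L_h\ell_f^2$.

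We strengthen both the rule and its complexity bound. Theorem 2.1 removes convexity and smoothness of $h$ from the rule. Our main results, Theorems 2.2 and 2.3, give the optimal number of layer calls needed to evaluate (2). For stable systems whose layers are within $O(1/\tau)$ of the identity, the factor $\tau\sqrt\kappa$ of accelerated methods drops to $\tau+\sqrt{\tau\kappa}$. The gain disappears, for every algorithm, when the distance to the identity reaches $1/\sqrt\tau$.

**Related work.** Roulet and Harchaoui (2020, Lemma B.3) already extend (2) to nonsmooth convex $h$ with $\gamma\ell_hL_f<1$. Our extension to nonconvex $h$ combines their minimax argument with an exact penalty. It is related to the convexity of images of small balls (Polyak, 2001).

The best general bound we know for evaluating (2) is $O(\sqrt{1+\kappa}\log(1/\varepsilon))$ passes. It follows from accelerated gradient descent (Nesterov, 2004); see Drusvyatskiy and Paquette (2019) for accelerated inner solvers in composite problems. When $f$ is a sum of linear functions of the blocks $w_t$, accelerated coordinate methods attain the factor $\tau+\sqrt{\tau\kappa}$ (Nesterov, 2012; Lee and Sidford, 2013). This saving does not carry over directly to (1), where changing one block changes all later states.

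Our two-loop scheme adapts the variance-reduced method of Carmon et al. (2019), which builds on Nemirovski (2004). We use the conjugate of the loss as a distance-generating function, following Lan and Zhou (2018). Randomly skipping layers goes back to stochastic depth (Huang et al., 2016). Unbiased randomized differentiation is studied by Oktay et al. (2021) and Bakong et al. (2026), and multilevel training in depth by Gaedke-Merzhäuser et al. (2020). What we add is a pair of sampled passes whose number of layer calls is independent of the depth, and an analysis that absorbs the nonlinearity of $f$.

Our lower bound uses spiked Wigner matrices and a recursion on overlaps, an approach due to Simchowitz et al. (2018). Tight randomized bounds for a linear system given by a single matrix are due to Dereziński et al. (2026); see also Shamir (2026). To obtain the dependence on depth, we plant a path of spikes and spread it over all the layers.

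**Notations.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\nabla f$ is the transposed Jacobian. We write $\ell_f$ and $L_f$ for known upper bounds on the Lipschitz constants of $f$ and $\nabla f$, and say that $f$ is $L_f$-smooth. The convex conjugate of $h$ is $h^*$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 1 Differentiable Programs and Moreau Gradients

### 1.1 Moreau Envelope

For a real function $F$, let $\operatorname{env}(F)(w)=\inf_u\{F(u)+\|u-w\|^2/2\}$. Each minimizer $u$ defines a *Moreau gradient* $w-u$, denoted $\nabla\operatorname{env}(F)(w)$ when it is unique. Given $w$ and $\gamma>0$, we write
$$
P(u)=\gamma h(f(u))+\tfrac12\|u-w\|^2,\qquad P^*=\inf P,\qquad a=\gamma\ell_hL_f,\qquad \mu=1-a.
$$
If $a<1$ and $\|\lambda\|\le\gamma\ell_h$, then $\lambda^\top f+\|\cdot-w\|^2/2$ is $\mu$-strongly convex. If moreover $h$ is convex, then $P$ is $\mu$-strongly convex too.

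### 1.2 Access to the Layers

**Calls.** A *layer call* selects one layer and one point. It returns the value of the layer, one Jacobian-vector product and one vector-Jacobian product. Automatic differentiation provides these at a constant multiple of the cost of the layer. A *call* is a layer call or an evaluation of $\nabla h$. A full forward and backward pass thus takes $\Theta(\tau)$ calls.

**Layer constants.** After padding with zeros, all states lie in one space. Along the trajectory of a parameter, let $I+A_t$ and $B_t$ be the Jacobians of $\phi_t$ with respect to the state and the parameter. We set $A_1=0$, since $x_0$ is fixed. Let $\Phi_{t,s}=(I+A_t)\cdots(I+A_{s+1})$, with $\Phi_{t,t}=I$. The Jacobian $J$ of $f$ satisfies
$$
Jv=\sum_{t=1}^\tau\Phi_{\tau,t}B_tv_t .
$$
Suppose we know bounds $\|A_t\|\le\alpha_t$, $\|B_t\|\le\beta_t$ and $\|\Phi_{t,s}\|\le M$, valid for $1\le s\le t\le\tau$ along every trajectory. The system has *type* $(\ell,\Lambda)$ if
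$$
M\Big(\sum_t\beta_t^2\Big)^{1/2}\le\ell,\qquad M\sum_t\alpha_t\le\Lambda .
$$
Here $\ell$ is the layerwise bound on the Lipschitz constant of $f$, so we always take $\ell_f\le\ell$. We allow $\ell=\Lambda=\infty$, so having a type is no restriction.

For example, let $\phi_t(w_t,x)=x+F_t(w_t,x)/\tau$, with $F_t$ uniformly Lipschitz. Then $M\le\exp(\sum_t\alpha_t)$, and $\Lambda$ is bounded independently of $\tau$. This covers Euler schemes on a fixed time interval. No regularity in $t$ is required.

## 2 Chain Rules

### 2.1 Arbitrary Outer Functions

**Decomposition for a single composition.** Define
$$
\Psi(y,\lambda)=\gamma h(y)-\lambda^\top y+\operatorname{env}(\lambda^\top f)(w).
$$
The following rule is proved in Appendix A.

**Theorem 2.1.** *Let $f$ be $L_f$-smooth, let $h$ be any $\ell_h$-Lipschitz function, and let $a<1$. Then*
$$
\operatorname{env}(\gamma h\circ f)(w)=\min_y\sup_\lambda\Psi(y,\lambda). \tag{3}
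$$
*The minimizers in (3) are the points $y^*=f(u^*)$ with $u^*\in\operatorname{argmin}P$. For each of them, the supremum is attained in the ball $\|\lambda\|\le\gamma\ell_h$, and every maximizer $\lambda^*$ in this ball satisfies*
$$
w-u^*=\nabla\operatorname{env}(\lambda^{*\top}f)(w).
$$
*For every $a>1$, identity (3) can fail, even with $f,h$ Lipschitz and smooth and $h$ convex.*

For convex $h$, exchanging the minimum and the supremum gives (2). If $h$ is also smooth, the solution of the dual problem in (2) is $\lambda^*=\gamma\nabla h(f(u^*))$.

**Sequence of compositions.** The outer function may now be the remainder of a network. For $h\circ\varphi_\tau\circ\dots\circ\varphi_1$, the theorem applies with inner map $\varphi_1$ whenever $\gamma\ell_hL_{\varphi_1}\prod_{t\ge2}\ell_{\varphi_t}<1$. The later layers need only be Lipschitz, so they may contain ReLU activations.

### 2.2 Cost of the Chain Rule

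We return to the hypotheses on $f$ and $h$ under which (2) was stated, and define
$$
\kappa=\gamma L_h\ell_f^2,\qquad
\bar\kappa=\gamma L_h\min\Big\{\ell_f^2,\ \frac{(1+\Lambda^2)\,\ell^2}{\tau}\Big\}\le\kappa .
$$

**Theorem 2.2.** *Let $h$ be convex, $\ell_h$-Lipschitz and $L_h$-smooth. Let $f$ be $\ell_f$-Lipschitz, $L_f$-smooth and given by a system of type $(\ell,\Lambda)$. Let $a<1$ and $0<\varepsilon\le1/2$. From any point $u^{\rm in}$, Algorithm 1 returns $(\hat u,\hat\lambda)$ such that*
$$
\mathbb E\Big[\frac\mu2\|\hat u-u^*\|^2+\frac{\|\hat\lambda-\lambda^*\|^2}{2\gamma L_h}\Big]\le\varepsilon\,\big(P(u^{\rm in})-P^*\big). \tag{4}
$$
*Its expected number of calls is*
$$
O\Big(\tau\Big(\frac1\mu+\sqrt{\frac{\bar\kappa}{\mu}}\Big)\log\frac1\varepsilon\Big).
$$
*If $f$ is affine, the same holds with $a=0$, and $h$ need not be Lipschitz.*

The vector $w-\hat u$ approximates the Moreau gradient with respect to all parameters jointly. The proof occupies Sections 3 and 4. The following converse is proved in Appendix B.

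**Theorem 2.3.** *There are absolute constants $c_0,\varepsilon_0>0$ with the following property. Fix $\tau\ge2$, $\Lambda\ge1$, positive $\gamma,\ell_h,L_h$ and $\ell=\ell_f$, and $L_f\ge0$ with $a<1$. Suppose that*
$$
K:=\min\Big\{1,\frac\Lambda{\sqrt\tau}\Big\}\sqrt{\frac\kappa\mu}\ge1,\qquad 0<\varepsilon\le\min\{\varepsilon_0,K^{-4}\}.
$$
*Consider a randomized algorithm that achieves $\frac\mu2\mathbb E\|\hat u-u^*\|^2\le\varepsilon(P(w)-P^*)$ on all instances of Theorem 2.2 with these constants, in all dimensions. Its worst-case expected number of layer calls is at least*
$$
c_0\,\tau K\log(1/\varepsilon).
$$
*This holds even if $h$ is known in full and layer calls also return exact Moreau gradients of $\lambda^\top\phi_t$.*

**Summary.** In Theorem 2.3 we have $K^2\le\bar\kappa/\mu\le2K^2$. Under its hypotheses, the two bounds therefore match on the whole stepsize range $a\le1/2$ of (2), where the complexity is
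$$
\Theta\big(\min\{\tau,\Lambda\sqrt\tau\}\,\sqrt\kappa\,\log(1/\varepsilon)\big).
$$
They also match for every $a<1$ when $K\ge1/\mu$. We do not claim that the additive term $\tau/\mu$ is optimal.

If $M$ is bounded and $\alpha_t=\alpha\ge1/\tau$, the depth factor is $\min\{\tau,\alpha\tau^{3/2}\}$. It grows from $\sqrt\tau$ at $\alpha=1/\tau$ to $\tau$ at $\alpha=1/\sqrt\tau$. The gain requires access to individual layers: Theorem 2.3 with $\tau=\Lambda=2$ shows that a method using only full passes needs order $\sqrt\kappa\log(1/\varepsilon)$ of them.

## 3 Lagrangian Viewpoint

In Sections 3 and 4 we work under the hypotheses of Theorem 2.2 and translate the parameters so that $w=0$.

**Primal-dual formulation.** For $z=(u,\lambda)$, let
$$
r(z)=\frac\mu2\|u\|^2+(\gamma h)^*(\lambda),\qquad G(z)=\big(\nabla f(u)\lambda+au,\ -f(u)\big).
$$
The function $r$ is $1$-strongly convex for the Hilbert norm $|z|^2=\mu\|u\|^2+\|\lambda\|^2/(\gamma L_h)$. We denote the dual norm by $|\cdot|_*$. For $\zeta=(\zeta^u,\zeta^\lambda)$, the point
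$$
z(\zeta):=\nabla r^*(\zeta)=\big(\zeta^u/\mu,\ \gamma\nabla h(\zeta^\lambda)\big)
$$
takes one call to compute. By strong convexity,
$$
D(z,\zeta):=r(z)+r^*(\zeta)-\langle\zeta,z\rangle\ge\tfrac12|z-z(\zeta)|^2,\qquad D(z(\zeta),\zeta)=0. \tag{5}
$$
For weights $c_i\ge0$ and $c=1+\sum_ic_i$, expanding the definition gives
$$
\langle g,z\rangle+r(z)+\sum_ic_iD(z,\zeta_i)=c\,D\Big(z,\frac{\sum_ic_i\zeta_i-g}{c}\Big)+\text{const}, \tag{6}
$$
where the constant does not depend on $z$.

On $\operatorname{dom}r$ we have $\|\lambda\|\le\gamma\ell_h$, so $\lambda^\top f(u)+a\|u\|^2/2$ is convex in $u$. It is also linear in $\lambda$, so $G$ is monotone on $\operatorname{dom}r$. For affine $f$, this needs no bound on $\lambda$. The equation $\nabla P(u^*)=0$ shows that $z^*=(u^*,\lambda^*)$ satisfies $-G(z^*)\in\partial r(z^*)$. Therefore
$$
\langle G(z),z-z^*\rangle+r(z)-r(z^*)\ge0\qquad\text{for all }z\in\operatorname{dom}r. \tag{7}
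$$

**Algorithm.** An epoch starts at a point $z_0=(u_0,\lambda_0)$ and freezes the Jacobian $J$ of $f$ at $u_0$. Let $S(v,\lambda)=(J^\top\lambda,-Jv)$, a skew-symmetric map. We use independent copies of a random linear map $\hat S$ such that, for all $d$,
$$
\mathbb E\,\hat Sd=Sd,\qquad \mathbb E|\hat Sd|_*^2\le\sigma^2|d|^2. \tag{8}
$$
The map $\hat S$ and the parameters $T,\omega$ are specified in Section 4.

> **Algorithm 1: Moreau gradient by sampled passes**
>
> Initialize $\zeta=(\mu u^{\rm in},f(u^{\rm in}))$. Repeat the following epoch $\lceil(1+4\omega)\log(1/\varepsilon)\rceil$ times.
>
> 1. Set $\zeta_0=\zeta$ and $z_0=z(\zeta_0)$. Compute $G(z_0)$ by a full pass and store the states.
> 2. For $j=1,\dots,T$, set
> $$s_j=\hat S_j(z_{j-1}-z_0),\qquad \zeta_j=\frac{T\omega\zeta_{j-1}+\omega\zeta_0-G(z_0)-s_j}{1+\omega+T\omega},\qquad z_j=z(\zeta_j).$$
> 3. Set $\bar z=T^{-1}\sum_{j=1}^Tz_j$ and compute $G(\bar z)$ by a full pass.
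> 4. Replace $\zeta$ by $\zeta^+=(4\omega\zeta_0-G(\bar z))/(1+4\omega)$.
>
> **Output:** $(\hat u,\hat\lambda)=z(\zeta)$.

**Lemma 3.1.** *Let $\omega>0$ satisfy $\omega\ge16a/\mu$ and $\omega^2\ge6\sigma^2/T$. Conditionally on $\zeta_0$,*
$$
\mathbb E\,D(z^*,\zeta^+)\le\frac{4\omega}{1+4\omega}\,D(z^*,\zeta_0).
$$

*Proof.* Write $d_j=z_j-z_0$, $\bar d=\bar z-z_0$ and $z^+=z(\zeta^+)$.

*The sampled steps.* Let $z\in\operatorname{dom}r$ and $d=z-z_0$. Evaluate (6) at $z_j$ and at $z$, and drop the term $-(1+\omega)D(z,\zeta_j)$. This gives
$$
\begin{aligned}
\langle G(z_0)+s_j,z_j-z\rangle+r(z_j)-r(z)\le{}&\omega\big[D(z,\zeta_0)-D(z_j,\zeta_0)\big]\\
&+T\omega\big[D(z,\zeta_{j-1})-D(z,\zeta_j)-D(z_j,\zeta_{j-1})\big].
\end{aligned}
$$
In the product with $s_j$, split $z_j-z=(z_j-z_{j-1})+d_{j-1}-d$. By (5),
$$
-\langle s_j,z_j-z_{j-1}\rangle-T\omega D(z_j,\zeta_{j-1})\le\frac{|s_j|_*^2}{2T\omega}.
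$$
Average over $j$ and use convexity of $r$. With $\bar s=T^{-1}\sum_js_j$, we obtain
$$
\langle G(z_0),\bar z-z\rangle-\langle\bar s,d\rangle+r(\bar z)-r(z)\le2\omega D(z,\zeta_0)+X_0,
$$
where
$$
X_0=\frac1T\sum_{j=1}^T\Big[\frac{|s_j|_*^2}{2T\omega}-\langle s_j,d_{j-1}\rangle-\frac\omega2|d_j|^2\Big].
$$
Let $R=\bar s-S\bar d$. Skew-symmetry gives $\langle S\bar d,\bar z-z\rangle=-\langle\bar s,d\rangle+\langle R,d\rangle$. Moreover, $\langle R,d\rangle\le|R|_*^2/(2\omega)+\omega D(z,\zeta_0)$. Hence, simultaneously for all $z\in\operatorname{dom}r$,
$$
\langle G(z_0)+S\bar d,\bar z-z\rangle+r(\bar z)-r(z)\le3\omega D(z,\zeta_0)+X,\qquad X:=X_0+\frac{|R|_*^2}{2\omega}. \tag{9}
$$

Put $V=T^{-1}\sum_{j=1}^T\mathbb E|d_j|^2$, so that $V\ge\mathbb E|\bar d|^2$. Since $d_0=0$,
$$
TR=\sum_{j=1}^T(s_j-Sd_{j-1})-Sd_T.
$$
The summands are martingale differences, and (8) implies $|Sd_T|_*\le\sigma|d_T|$. Thus $\mathbb E|R|_*^2\le2\sigma^2V/T$. Also $\mathbb E\langle s_j,d_{j-1}\rangle=0$ by skew-symmetry. It follows that
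$$
\mathbb EX\le\Big(\frac{3\sigma^2}{2T\omega}-\frac\omega2\Big)V\le-\frac\omega4\,\mathbb E|\bar d|^2. \tag{10}
$$

*The linearization error.* Let $b=\|\bar u-u_0\|$ and $b_+=\|u^+-u_0\|$. The two components of $\mathcal E=G(\bar z)-G(z_0)-S\bar d$ are
$$
(\nabla f(\bar u)-\nabla f(u_0))\bar\lambda+a(\bar u-u_0)\qquad\text{and}\qquad f(u_0)+J(\bar u-u_0)-f(\bar u).
$$
Their norms are at most $2ab$ and $L_fb^2/2$. Since $\|\bar\lambda-\lambda^+\|\le2\gamma\ell_h$,
$$
\langle\mathcal E,\bar z-z^+\rangle\le2ab(b+b_+)+ab^2\le4ab^2+ab_+^2\le\frac\omega4|\bar d|^2+\omega D(z^+,\zeta_0). \tag{11}
$$
For affine $f$ we have $\mathcal E=0$, and no bound on the multipliers is needed.

*The final step.* Evaluate (6) at $z^*$ and at $z^+$, and then apply (7) at $\bar z$. This gives
$$
(1+4\omega)D(z^*,\zeta^+)-4\omega D(z^*,\zeta_0)\le\langle G(\bar z),\bar z-z^+\rangle+r(\bar z)-r(z^+)-4\omega D(z^+,\zeta_0).
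$$
By (9) with $z=z^+$ and by (11), the right side is at most $X+\omega|\bar d|^2/4$. Its expectation is nonpositive by (10). ∎

## 4 Implementation Details

### 4.1 Sampled Forward and Backward Passes

Suppose that $\ell$ and $\Lambda$ are finite, and let
$$
p_t=\min\{1,2\Lambda M\alpha_t\},\qquad q_t=M^2\beta_t^2/\ell^2.
$$
Draw independent variables $\delta_t\sim\operatorname{Bernoulli}(p_t)/p_t$ and $\delta_t'\sim\operatorname{Bernoulli}(q_t)/q_t$. If a probability is zero, the corresponding matrix vanishes and we omit its term. For a direction $(v,\lambda)$, define
$$
\begin{aligned}
y_0&=0, & y_t&=y_{t-1}+\delta_tA_ty_{t-1}+\delta_t'B_tv_t,\\
\pi_\tau&=\lambda, & \pi_{t-1}&=\pi_t+\delta_tA_t^\top\pi_t,
\end{aligned}
$$
and set $\hat S(v,\lambda)=\big((B_t^\top\pi_t)_{t=1}^\tau,\,-y_\tau\big)$.

**Lemma 4.1.** *This map satisfies (8) with $\sigma^2=4\gamma L_h\ell^2/\mu$. Moreover, $\sum_tp_t\le2\Lambda^2$ and $\sum_tq_t\le1$.*

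*Proof.* The last two bounds follow from the definition of the type. The variance of $\delta_t$ is at most $1/p_t$ and vanishes if $p_t=1$. Hence
$$
\sum_tM^2\alpha_t^2\operatorname{Var}(\delta_t)\le\tfrac12 .
$$
Unrolling the two recursions gives
$$
\begin{aligned}
y_t&=\sum_{s\le t}\Phi_{t,s}B_sv_s+\sum_{s\le t}\Phi_{t,s}\big[(\delta_s-1)A_sy_{s-1}+(\delta_s'-1)B_sv_s\big],\\
\pi_t&=\Phi_{\tau,t}^\top\lambda+\sum_{s>t}(\delta_s-1)\Phi_{s-1,t}^\top A_s^\top\pi_s .
\end{aligned}
$$
The random summands are martingale differences, for increasing $s$ in the first line and for decreasing $s$ in the second. This proves unbiasedness. By orthogonality of the summands,
$$
\begin{aligned}
\mathbb E\|y_t\|^2&\le\ell^2\|v\|^2+\tfrac12\max_s\mathbb E\|y_s\|^2+\ell^2\|v\|^2,\\
\mathbb E\|\pi_t\|^2&\le M^2\|\lambda\|^2+\tfrac12\max_s\mathbb E\|\pi_s\|^2 .
\end{aligned}
$$
Taking maxima over $t$ yields $\mathbb E\|y_\tau\|^2\le4\ell^2\|v\|^2$ and $\sum_t\mathbb E\|B_t^\top\pi_t\|^2\le2\ell^2\|\lambda\|^2$. Therefore
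$$
\mathbb E|\hat S(v,\lambda)|_*^2\le4\ell^2\big(\|\lambda\|^2/\mu+\gamma L_h\|v\|^2\big)=\sigma^2|(v,\lambda)|^2.\qquad∎
$$

### 4.2 Computational Complexities

**Implicit parameters.** Forming $(B_t^\top\pi_t)_t$ would take $\tau$ calls, so we never form it inside the inner loop. Let $g=u_0+\nabla f(u_0)\lambda_0$, which is known after step 1. Let $\pi^{(j)}$ be the adjoint path sampled at step $j$, and let $v^{(j)}$ be the parameter part of $z_j-z_0$. Step 2 reads
$$
(1+\omega+T\omega)\,\mu v^{(j)}_t=T\omega\mu\,v^{(j-1)}_t-g_t-B_t^\top\pi_t^{(j)}.
$$
By induction,
$$
v^{(j)}_t=c_jg_t+B_t^\top\Pi^{(j)}_t, \tag{12}
$$
where $c_j$ is a known scalar and $\Pi^{(j)}$ is a known linear combination of $\pi^{(1)},\dots,\pi^{(j)}$. The average of the $v^{(j)}$ has the same form. We store only this representation. Reading one block then takes one layer call, and a sampled forward pass reads only the blocks with $\delta_t'\ne0$.

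*Proof of Theorem 2.2.* Take $\omega=16a/\mu+5\sqrt{\bar\kappa/\mu}$.

Suppose first that $\bar\kappa<\kappa$, which forces $1+\Lambda^2<\tau$. Use the map of Lemma 4.1 and $T=\lceil\tau/(1+\Lambda^2)\rceil$. By (12), the expected number of calls in an inner step is at most
$$
2\sum_tp_t+2\sum_tq_t+1\le4\Lambda^2+3.
$$
Forming $\bar u$ and making the two full passes takes $O(\tau)$ calls.

If $\bar\kappa=\kappa$, use instead $\hat S=S$, $T=1$ and $\sigma^2=\kappa/\mu$.

In both cases an epoch takes $O(\tau)$ calls in expectation, and $6\sigma^2/T\le24\bar\kappa/\mu\le\omega^2$. By Lemma 3.1, the algorithm multiplies the expectation of $D(z^*,\zeta)$ by at most $\varepsilon$, at the stated cost. The initial value of $D(z^*,\zeta)$ is
$$
\frac\mu2\|u^{\rm in}-u^*\|^2+\gamma h(f(u^{\rm in}))-\gamma h(f(u^*))-\lambda^{*\top}\big(f(u^{\rm in})-f(u^*)\big).
$$
This is at most $P(u^{\rm in})-P^*$, because $u^*$ minimizes the $\mu$-strongly convex function $\lambda^{*\top}f+\|\cdot\|^2/2$. Now (5) gives (4). ∎

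**Arithmetic cost.** A sampled adjoint path changes only at the selected layers. Up to one global scaling factor, $\Pi^{(j)}$ is a running weighted sum of these paths. Storing its jumps in a binary tree of partial sums supports each update and each read with $O(\log\tau)$ additions of state vectors. The selected layers can be generated by binary search in the cumulative products of the skipping probabilities. The bookkeeping therefore adds $O(\log\tau)$ vector operations per call.

## 5 Optimization with Moreau Gradients

For $a\le1/2$, the function $P$ is $(\kappa+2)$-smooth and $\mu\ge1/2$. Theorem 2.2 with $\varepsilon=1/(4\kappa+8)$ then gives
$$
\mathbb E\,P(\hat u)-P^*\le\tfrac12\big(P(u^{\rm in})-P^*\big) \tag{13}
$$
in $O(\mathcal T)$ expected calls, where $\mathcal T=\tau(1+\sqrt{\bar\kappa})\log(2+\kappa)$.

### 5.1 Moreau Gradient Descent

**Corollary 5.1.** *Under the hypotheses of Theorem 2.2, let $\gamma=1/(2\ell_hL_f)$ and $h(f(w^{(0)}))-\inf h\circ f\le\Delta$, with $0<\Delta<\infty$. One can find a random point $w$ with*
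$$
\mathbb E\,\big\|\gamma^{-1}\nabla\operatorname{env}(\gamma h\circ f)(w)\big\|^2\le\varepsilon^2
$$
*in $O\big(\mathcal T\,(1+\ell_hL_f\Delta/\varepsilon^2)\big)$ expected calls.*

*Proof.* From the current point $w$, move to the point $\hat u$ given by (13) with $u^{\rm in}=w$. Since $P(w)-P^*\ge\|w-u^*\|^2/4$,
$$
\gamma\,\mathbb E\,h(f(\hat u))\le\mathbb E\,P(\hat u)\le\gamma h(f(w))-\tfrac18\|w-u^*\|^2.
$$
Sum over $N=\lceil8\Delta/(\gamma\varepsilon^2)\rceil$ steps, and return one of the first $N$ points uniformly at random. ∎

Up to logarithms, each step costs $1+\sqrt{\bar\kappa}$ passes. The corresponding factor is $\kappa$ in Roulet and Harchaoui (2020, Corollary B.2), and $1+\sqrt\kappa$ with an accelerated inner solver.

### 5.2 Nonconvex Outer Functions

**Corollary 5.2.** *In Theorem 2.2, replace convexity of $h$ by convexity of $h+\rho\|\cdot\|^2/2$, where $0\le\rho\le L_h$. If $a'=\gamma(\ell_hL_f+\rho\ell_f^2)<1$, then a point $\hat u$ with $\mathbb E\,P(\hat u)-P^*\le\varepsilon(P(w)-P^*)$ can be found in $O\big(\mathcal T\log(1/\varepsilon)/(1-a')\big)$ expected calls.*

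*Proof.* The function $h\circ f$ is $(\ell_hL_f+\rho\ell_f^2)$-weakly convex, so $P$ is $(1-a')$-strongly convex. At a point $u$ with Jacobian $J$, let
$$
\mathcal M(v)=\gamma h(f(u)+Jv)+\frac{\gamma\rho}2\|Jv\|^2+\frac a2\|v\|^2+\frac12\|u+v-w\|^2.
$$
Then $P(u+v)\le\mathcal M(v)\le P(u+v)+a'\|v\|^2$. Taking $v=(1-a')(u^*-u)/4$ and using strong convexity gives
$$
\min\mathcal M\le P(u)-\frac{1-a'}8\big(P(u)-P^*\big).
$$
Up to an additive constant, $\mathcal M/(1+a)$ is a Moreau problem for the linearized system, which has the same type. Its outer function is convex and $2L_h$-smooth. Apply (13) to it, starting from $v=0$. This multiplies the expected gap of $P$ by at most $1-(1-a')/16$. Iterating from $u=w$ proves the claim. ∎

# Appendix

1. Appendix A proves Theorem 2.1.
2. Appendix B proves Theorem 2.3 from two lemmas on random matrices.
3. Appendix C proves these two lemmas.

## A Detailed Chain Rule

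*Proof of Theorem 2.1.* The function $P$ attains its minimum, since
$$
P(u)\ge P(w)-\gamma\ell_h\|\nabla f(w)\|\,\|u-w\|+\frac\mu2\|u-w\|^2.
$$
By the definition of the envelope, for all $u$ and $\lambda$,
$$
\Psi(f(u),\lambda)\le P(u), \tag{14}
$$
with equality if and only if $u$ minimizes $\lambda^\top f+\|\cdot-w\|^2/2$.

Let $R\ge\gamma\ell_h$ satisfy $RL_f<1$, and fix $y$. For $\|\lambda\|\le R$, the function $\lambda^\top(f(u)-y)+\|u-w\|^2/2$ is linear in $\lambda$ and uniformly strongly convex in $u$. It therefore has a saddle point, whose first component we denote by $u_y$. Consequently,
$$
\begin{aligned}
\max_{\|\lambda\|\le R}\Psi(y,\lambda)&=\gamma h(y)+R\|f(u_y)-y\|+\tfrac12\|u_y-w\|^2\\
&\ge P(u_y)+(R-\gamma\ell_h)\|f(u_y)-y\|.
\end{aligned}\tag{15}
$$
Inequalities (14) and (15) prove (3), and show that every $f(u^*)$ is a minimizer. Conversely, let $y$ be a minimizer in (3). Taking $R>\gamma\ell_h$ in (15) forces $y=f(u_y)$ and $P(u_y)=P^*$.

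Taking $R=\gamma\ell_h$ shows that the supremum at $y^*=f(u^*)$ is attained in the stated ball. Any maximizer $\lambda^*$ in this ball gives equality in (14) at $u^*$. Thus $u^*$ is the unique minimizer of the strongly convex function $\lambda^{*\top}f+\|\cdot-w\|^2/2$.

**Sharpness.** Given $a>1$, choose $b>1$ and $0<\eta\le1$ with $b+\eta\le a$, and put $c=3b/\eta$. Take $w=0$, $\gamma=1$ and
$$
f(u)=(cu,\cos u),\qquad h(y)=\eta\sqrt{1+y_1^2}+by_2.
$$
Then $f$ is $1$-smooth and $h$ is $a$-Lipschitz. We have
$$
\eta\big(\sqrt{1+c^2u^2}-1\big)\ge b\min\{u^2,|u|\}\ge b(1-\cos u),
$$
so $P^*=P(0)=\eta+b$.

Since $b>1$, some $u_1$ satisfies $b\cos u_1+u_1^2/2<b$. The point $y=(0,\cos u_1)$ is the midpoint of $f(u_1)$ and $f(-u_1)$. Hence $\operatorname{env}(\lambda^\top f)(0)\le\lambda^\top y+u_1^2/2$ for all $\lambda$, and $\sup_\lambda\Psi(y,\lambda)<P^*$. ∎

## B Lower Bound

**Random matrices.** Let $m=\tau-1$. Let $\theta_1,\dots,\theta_n$ be independent and uniform on $\{\pm d^{-1/2}\}^d$, and let $\Theta$ have these vectors as columns. Let $\Gamma$ be the adjacency matrix of the path on $n$ vertices.

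Independently, draw $W_1,\dots,W_m$ from the Gaussian orthogonal ensemble (GOE) of size $d$, with off-diagonal variance $1/d$ and diagonal variance $2/d$. Set
$$
Y_t=W_t+\frac3{\sqrt m}\Theta\Gamma\Theta^\top,\qquad Q_t=\frac3{\sqrt m}I-Y_t,\qquad Q=\frac1{\sqrt m}\sum_{t=1}^mQ_t .
$$
The first lemma says that advancing one vertex along the path takes order $m$ products. The second says that a regularized least-squares solution reaches far along the path.

**Lemma B.1.** *Let $\varrho>0$ and $d\ge\max\{N+1,2e^{\varrho n}\}$. Suppose that a randomized algorithm knows $\theta_1$, makes at most $N$ adaptive queries $(t,v)\mapsto Y_tv$, and outputs a unit vector $\hat v$. Then, for $1\le j\le n$,*
$$
\mathbb E\langle\hat v,\theta_j\rangle^2\le\exp\big(324e^\varrho N/m-\varrho(j-1)\big).
$$

**Lemma B.2.** *Fix $m$, $\nu>0$ and an integer $j_0\ge1$. There are $j\in\{j_0,j_0+1\}$ and $n\ge j$ such that both of the following hold with probability tending to one as $d\to\infty$.*

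1. *For all $\mathcal I\subseteq\{1,\dots,m\}$, we have $\|\sum_{t\in\mathcal I}Q_t\|\le13\sqrt{|\mathcal I|}$.*
2. *The vector $u^\circ=Q(Q^2+\nu^2I)^{-1}\theta_1$ satisfies $|\langle u^\circ,\theta_j\rangle|\ge e^{-\nu j}/8$.*

*Proof of Theorem 2.3.*

**The system.** Let $\psi$ be the Huber function of radius $R$. It equals $\|x\|^2/2$ for $\|x\|\le R$ and $R\|x\|-R^2/2$ otherwise, and it is convex, $R$-Lipschitz and $1$-smooth. Choose $R>0$ so small that
$$
L_fR\le\ell/4,\qquad \ell':=\ell_h-L_hR\ge0,\qquad \mu':=1-\gamma\ell'L_f\in[\mu,2\mu].
$$
Put $\varsigma=\min\{1,\Lambda/\sqrt\tau\}$, $c=\varsigma/(26\sqrt m)$ and $b=\ell\varsigma/104$.

The state is $(x,y,s)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Only the first layer has a parameter, denoted $u\in\mathbb R^d$, and $w=0$. For a small $\eta>0$, define
$$
\begin{aligned}
\phi_1(u,\cdot)&=\big(\ell u/4,\ 0,\ -L_f\psi(u)\big),\\
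\phi_{t+1}(x,y,s)&=(x,\ y+cQ_tx,\ s)\qquad\text{for }1\le t\le m,\\
h(x,y,s)&=\ell's+L_h\psi(y-b\eta\theta_1).
\end{aligned}
$$
Then $f(u)=(\ell u/4,\,bQu,\,-L_f\psi(u))$ is $L_f$-smooth. The function $h$ is convex, $\ell_h$-Lipschitz and $L_h$-smooth.

Each $\Phi_{t,s}$ is the identity plus one off-diagonal block $c\sum_{i\in\mathcal I}Q_i$. On the event of Lemma B.2 we may therefore take $M=2$ and $\beta_1=\ell/2$, with $\alpha_t=13c$ and $\beta_t=0$ for $t\ge2$. Since $26cm=\varsigma\sqrt m\le\Lambda$, the system has type $(\ell,\Lambda)$.

Given $\theta_1$, both $h$ and $\phi_1$ are known. The other layers are linear, so their Moreau gradients are vector-Jacobian products. Each layer call can thus be simulated with at most four queries $Y_tv$.

**The solution.** Wherever both Huber functions are quadratic,
$$
P(u)=\frac{\mu'}2\Big(\|u\|^2+\nu^{-2}\|Qu-\eta\theta_1\|^2\Big),\qquad
\nu:=\sqrt{\frac{\mu'}{\gamma L_hb^2}}\in\Big[\frac{104}K,\frac{148}K\Big].
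$$
This quadratic is minimized at $\eta u^\circ$. By the spectral theorem, $\|u^\circ\|\le1/(2\nu)$ and $\|Qu^\circ-\theta_1\|\le1$.

Choose $\eta<\min\{2\nu R,R/b\}$. The displayed formula then holds near both $0$ and $\eta u^\circ$. As $P$ is strongly convex, we get $u^*=\eta u^\circ$ and $P(0)-P^*\le\mu\eta^2/\nu^2$. On the event of Lemma B.2, the guarantee of the algorithm therefore implies
$$
\mathbb E\|\hat u/\eta-u^\circ\|^2\le2\varepsilon/\nu^2, \tag{16}
$$
where the expectation is over its internal randomness.

**The number of calls.** Write $E=\log(1/\varepsilon)$. Since $\nu\le148$, we can choose $\varepsilon_0$ so that $E\ge24\nu$ and $\varepsilon\le1/64$. Apply Lemma B.2 with $j_0=\lfloor E/(4\nu)\rfloor-1$. The resulting index $j$ satisfies
$$
j-1\ge\frac E{8\nu},\qquad e^{-\nu j}\ge\varepsilon^{1/4}.
$$

Let $N_0$ be the worst-case expected number of layer calls, which we may assume finite. Stop the algorithm after $\lfloor8N_0\rfloor$ layer calls, so that it makes $N\le32N_0$ queries. Set $\varrho=16\max\{1,\nu\}$. Take $d$ so large that Lemma B.1 applies and the event of Lemma B.2 has probability at least $2/3$.

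Apply Markov's inequality to (16) and to the number of calls. With probability at least $\frac23\cdot\frac34=\frac12$, the event of Lemma B.2 holds, the algorithm finishes, and
$$
\|\hat u/\eta-u^\circ\|\le4\sqrt\varepsilon/\nu .
$$
Since $\varepsilon^{1/4}\le1/K\le\nu/64$, we then have
$$
|\langle\hat u/\eta,\theta_j\rangle|\ge\varepsilon^{1/4}/16,\qquad \|\hat u/\eta\|\le1/\nu .
$$
Let $\hat v=\hat u/\|\hat u\|$, or any fixed unit vector if this is undefined. On the above event, $\langle\hat v,\theta_j\rangle^2\ge\nu^2\sqrt\varepsilon/256\ge16\varepsilon$. Hence $\mathbb E\langle\hat v,\theta_j\rangle^2\ge\varepsilon$, and Lemma B.1 gives
$$
\frac{324e^\varrho N}m\ge\frac{\varrho E}{8\nu}-E\ge\frac E\nu\ge\frac{KE}{148}.
$$
The number $\varrho$ is bounded by an absolute constant and $m\ge\tau/2$. The theorem follows. ∎

## C Helper Lemmas

*Proof of Lemma B.1.* By conditioning on the random seed, we may assume that the algorithm is deterministic. By Gram–Schmidt and padding, we may assume that it makes exactly $N$ queries and that those addressed to any one matrix are orthonormal. Denote the query vectors by $v_1,\dots,v_N$, and put
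$$
v_{N+1}=\hat v,\qquad o_{j,k}=\mathbb E\langle v_k,\theta_j\rangle^2,\qquad \theta_{n+1}=0.
$$

Consider a query $(t,v)$, and let $\Pi$ project onto the orthogonal complement of the earlier queries to $Y_t$. As $Y_t$ is symmetric, $(I-\Pi)Y_tv$ is already known. We may therefore take the answer to be $\Pi Y_tv$.

Given $\Theta$ and the past, the unexplored blocks of $W_1,\dots,W_m$ are independent and keep their original Gaussian laws. This follows by induction from rotational invariance and independence of the entries. The answer is thus conditionally Gaussian on the range of $\Pi$, with mean $3m^{-1/2}\Pi\Theta\Gamma\Theta^\top v$ and covariance $(\Pi+vv^\top)/d$.

Fix $j\ge2$ and $0\le k\le N$. Let $\mathbb P$ be the joint law of $\Theta$ and the first $k$ answers. Let $\mathbb P_j$ be the corresponding law when $\theta_j$ is still drawn, but is replaced by zero in all the matrices $Y_t$. The conditional means of an answer under the two laws differ by
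$$
\frac3{\sqrt m}\,\Pi\Big[\theta_j\langle\theta_{j-1}+\theta_{j+1},v\rangle+(\theta_{j-1}+\theta_{j+1})\langle\theta_j,v\rangle\Big].
$$
By Cauchy–Schwarz, the squared norm of this vector is at most $(54/m)\sum_{|i-j|\le1}\langle\theta_i,v\rangle^2$. The common covariance dominates $\Pi/d$, so the chain rule for relative entropy gives
$$
\operatorname{KL}(\mathbb P\,\|\,\mathbb P_j)\le\frac{27d}m\sum_{l\le k}\sum_{|i-j|\le1}o_{i,l}.
$$

Under $\mathbb P_j$, the vector $v_{k+1}$ is independent of $\theta_j$. Hence $\sqrt d\,\langle v_{k+1},\theta_j\rangle$ is $1$-sub-Gaussian, and $Z=d\langle v_{k+1},\theta_j\rangle^2/4$ satisfies $\mathbb E_{\mathbb P_j}e^Z\le\sqrt2$. The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}Z\le\operatorname{KL}(\mathbb P\|\mathbb P_j)+\log\mathbb E_{\mathbb P_j}e^Z$ now yields
$$
o_{j,k+1}\le\frac2d+\frac{108}m\sum_{l\le k}\sum_{|i-j|\le1}o_{i,l}.
$$
Let $U_k=\max_je^{\varrho(j-1)}o_{j,k}$. Using $o_{1,k+1}\le1$ and $d\ge2e^{\varrho n}$, we get
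$$
U_{k+1}\le1+\frac{324e^\varrho}m\sum_{l\le k}U_l .
$$
By induction, $U_{N+1}\le(1+324e^\varrho/m)^N$, which proves the claim. ∎

*Proof of Lemma B.2.* All limits as $d\to\infty$ are in probability. We use two classical facts about a GOE matrix $W$ (Anderson et al., 2010, Chapter 2). First, $\|W\|\to2$. Second, for $\operatorname{Im}z>0$,
$$
\frac1d\operatorname{tr}(zI-W)^{-1}\to\mathfrak s:=\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(z-x)}\,dx,\qquad\text{and}\qquad \mathfrak s+\frac1{\mathfrak s}=z.
$$

For fixed $n$ we have $\Theta^\top\Theta\to I$, so $\|3\Theta\Gamma\Theta^\top\|\le7$ with probability tending to one. For each nonempty $\mathcal I$, the matrix $|\mathcal I|^{-1/2}\sum_{t\in\mathcal I}W_t$ is GOE. With probability tending to one, we thus have, for all $\mathcal I$,
$$
\Big\|\sum_{t\in\mathcal I}Q_t\Big\|\le\frac{10|\mathcal I|}{\sqrt m}+3\sqrt{|\mathcal I|}\le13\sqrt{|\mathcal I|}.
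$$

For the second claim, put $z=3+\mathrm i\nu$, $W=m^{-1/2}\sum_tW_t$ and $\mathcal R=(zI-W)^{-1}$. Then
$$
Q+\mathrm i\nu I=zI-W-3\Theta\Gamma\Theta^\top,\qquad u^\circ=\operatorname{Re}\,(Q+\mathrm i\nu I)^{-1}\theta_1 .
$$
Given $W$, the matrix $\Theta^\top\mathcal R\Theta$ has mean $(d^{-1}\operatorname{tr}\mathcal R)I$. Its entries have variance $O(1/(d\nu^2))$, because $\|\mathcal R\|\le1/\nu$. Hence it tends to $\mathfrak sI$.

By the resolvent identity, $X=\Theta^\top(Q+\mathrm i\nu I)^{-1}\Theta$ satisfies $X=\Theta^\top\mathcal R\Theta\,(I+3\Gamma X)$. Put $\chi=1/(3\mathfrak s)=(z-\mathfrak s)/3$. Since $\operatorname{Re}(z-x)\ge1$ on $[-2,2]$, we have $0\le\operatorname{Re}\mathfrak s\le1$ and $0\le-\operatorname{Im}\mathfrak s\le\nu$. Thus
$$
\tfrac23\le\operatorname{Re}\chi\le1,\qquad 0<\operatorname{Im}\chi\le\tfrac23\nu .
$$
In particular $\chi I-\Gamma$ is invertible, and $X\to\frac13(\chi I-\Gamma)^{-1}$.

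Write $\chi=q+1/q$, with $q=e^{-\xi-\mathrm i\varphi}$ and $\xi>0$. Then $\chi=2\cosh\xi\cos\varphi+2\mathrm i\sinh\xi\sin\varphi$. The bounds on $\chi$ give, in turn,
$$
|\cos\varphi|\le\tfrac12,\qquad \sin\varphi\ge\tfrac{\sqrt3}2,\qquad \xi\le\sinh\xi\le\nu .
$$
Solving the three-term recurrence gives
$$
\big[(\chi I-\Gamma)^{-1}\big]_{j1}=\frac{q^j-q^{2n+2-j}}{1-q^{2n+2}},
$$
which tends to $q^j$ as $n\to\infty$.

Finally, the subtraction formula for the sine gives $\sin\varphi\le|\cos(j_0\varphi)|+|\cos((j_0+1)\varphi)|$. So some $j\in\{j_0,j_0+1\}$ satisfies
$$
\frac13|\operatorname{Re}q^j|\ge\frac{\sqrt3}{12}e^{-\nu j}>\frac18e^{-\nu j}.
$$
Since $\langle u^\circ,\theta_j\rangle=\operatorname{Re}X_{j1}$, the claim follows by fixing $n$ large enough and then letting $d\to\infty$. ∎
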